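\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

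\title[The range of Poisson statistics for band matrices]{On the range of validity of Poisson statistics for Gaussian random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ real symmetric matrices with independent, identically distributed, centered Gaussian entries in the band $|x-y|\le L$, where $L=\lfloor N^\alpha\rfloor$ and $0<\alpha<\frac12$. We prove that the number of eigenvalues in any interval $I$ of the bulk is within $CL^2|I|\log(L/|I|)$ of a Poisson random variable in total variation. For $|I|=N^{-\gamma}$, the distance tends to zero if $\gamma>2\alpha$, and we show that it tends to one if $0<\gamma<2\alpha$. The upper bound comes from a complex-analytic estimate for the joint generating function of the counts in several intervals. This estimate also gives Poisson large deviations for $2\alpha<\gamma<1$, and convergence to independent Poisson processes at bulk energies at least $N^{-1/4}$ apart. For $\alpha<\frac27$, it gives independence at all separations much larger than $1/N$, and a Gumbel law for the largest unfolded gap in the bulk.
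\end{abstract}

\maketitle
\tableofcontents

\section{Gaussian band matrices: The counting problem and main results}\label{sec:intro}

Let $W=2L+1$, and let $H=H_L^N$ be the $N\times N$ real symmetric matrix with entries
\begin{equation}\label{eq:model}
H_{xy}=\frac1{\sqrt W}\begin{cases}\omega_{xy}&\text{if }|x-y|\le L,\\ 0&\text{if }|x-y|>L,\end{cases}
\qquad 1\le x,y\le N,
\end{equation}
where the $\omega_{xy}=\omega_{yx}$, $x\le y$, are independent $\mathcal N(0,1)$ variables. This is the Gaussian model of Hislop and Krishna \cite{hk}, who denote the size by $2N+1$. The eigenvalues of $H$ are $E_1\le\dots\le E_N$. For a symmetric matrix $A$, we write $\xi(A;I)$ for the number of eigenvalues in $I$ and $\ind A$ for the number of negative eigenvalues. Our subject is the joint law of the counts
\[
\xi[I]:=\xi(H;I)
\]
for intervals whose lengths and positions may depend on $N$. The Poisson law of mean $\lambda$ is denoted by $\Po(\lambda)$, and the total variation distance by $\dtv$.

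\subsection{The density of states}
The density of states $n_N$ is defined by $\E\,\xi[I]=N\int_In_N(E)\,dE$. When $1\ll L\ll N$, it converges weakly \cite{bmp,mpk} to
\[
n_{sc}(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}.
\]
We put $N_{sc}(I)=\int_In_{sc}$ and $m_{sc}(z)=\int n_{sc}(E)(E-z)^{-1}dE$. Throughout, $\kappa\in(0,1)$ is fixed, and \emph{the bulk} means $[-2+\kappa,2-\kappa]$.

\subsection{The Poisson conjecture and earlier work}
The localization length of $H$ is expected to be of order $L^2$, and the eigenvalues in a window of length $O(1/N)$ are expected to be Poisson distributed when $L^2\ll N$ \cite{cmi,fm}. For various band models with $L=N^\alpha$, localization was proved for $\alpha<\frac18$ in \cite{schenker}, for $\alpha<\frac17$ in \cite{psss}, and for $\alpha<\frac14$ in \cite{cs,cpss}. Drogin \cite{drogin} reached $\alpha<\frac12$ for block tridiagonal matrices with full off-diagonal blocks. For $\alpha>\frac12$, the eigenvectors are delocalized and the statistics are those of Wigner and Dyson \cite{yy,er}.

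Brodie and Hislop \cite{bh} obtained the Poisson limit for fixed $L$. Hislop and Krishna \cite{hk} treated \eqref{eq:model} with $\alpha<\frac17$. They showed that, for a given interval $I$ and almost every $E\in(-2,2)$, the variable $\xi[E+I/N]$ has a nondegenerate Poisson limit along a subsequence. The closest later result is that of Fan and Zou \cite{fz}. For a periodic Gaussian block model with block size $W$ and $W^2\log N=o(N)$, they prove that the microscopic process at any one fixed bulk energy converges to a Poisson process. They leave the profile \eqref{eq:model} for later work. Ghosal and Remy \cite{gr} study the critical crossover for Gaussian block matrices on a ring, including its Poisson endpoint.

These Poisson limits concern $O(1)$ eigenvalues near a single energy. We ask how many eigenvalues the Poisson law describes, how accurate it is, and whether different windows are independent. Erd\H os and Knowles \cite[Section 1.6]{ek} predicted that Poisson statistics end at windows of the size of the inverse localization length, here $L^{-2}$. For random Schr\"odinger operators, following Minami's theorem \cite{minami}, larger windows and distinct energies were studied in \cite{gk,klopp,grinshpon}.

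\subsection{Statement of the results}
Our first theorem gives a rate for the Poisson approximation and confirms the predicted exponent.

\begin{theorem}\label{thm:main}
Let $L=\lfloor N^\alpha\rfloor$ with $0<\alpha<\frac12$.
\begin{enumerate}
\item For all large $N$ and every interval $I$ in the bulk, the mean $\lambda=\E\,\xi[I]$ equals $N\,N_{sc}(I)(1+O(L^{-1/25}))$, and
\[
\dtv\big(\xi[I],\Po(\lambda)\big)\le C\,L^2|I|\log\frac L{|I|}.
\]
The constants depend only on $\kappa$.
\item If $I$ lies in the bulk and $|I|=N^{-\gamma}$ with $0<\gamma<2\alpha$, then
\[
\inf_{\mu\ge0}\dtv\big(\xi[I],\Po(\mu)\big)\longrightarrow1\qquad(N\to\infty).
\]
\end{enumerate}
\end{theorem}

For the microscopic intervals of \cite{hk}, part (1) gives convergence along the full sequence, at every $E\in(-2,2)$, with the semicircle intensity and a polynomial rate. The Poisson law remains valid for intervals containing $N^{1-2\alpha-\epsilon}$ eigenvalues, and fails for $N^{1-2\alpha+\epsilon}$.

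To state the general result, we introduce blocks and the three estimates on which the proofs rest. If $N\ge L^2$, then $\{1,\dots,N\}$ can be divided into consecutive \emph{blocks} of $L$ or $L+1$ sites, with fewer than $L$ blocks of the larger size. We call a matrix \eqref{eq:model} of any size, divided into blocks of these two sizes, a \emph{chain}. A chain with $n$ blocks is block tridiagonal. Its diagonal blocks $A_1,\dots,A_n$ are full, and its blocks $B_j$ in position $(j,j+1)$ are triangular. If $\Gamma$ is a union of blocks, $H_\Gamma$ is the restriction of $H$ to $\Gamma$, and $|\Gamma|$ is the number of sites.

\medskip\noindent
\textbf{[WM] Wegner and Minami estimates.} Let $\Sigma$ be a real symmetric matrix on $\Gamma$ that depends only on entries outside the diagonal blocks of $\Gamma$, and possibly on independent randomness. For all intervals $I$ and all $j\ge1$, the count $\xi=\xi(H_\Gamma-\Sigma;I)$ satisfies, with an absolute constant $C$,
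\[
\E\,\xi(\xi-1)\cdots(\xi-j+1)\le(C|\Gamma||I|)^j .
\]

\noindent
\textbf{[LL] Local law.} Fix $0<\delta<\frac1{10}$ and $D>0$. Let $G^{\rm per}(z)$ be the resolvent of the periodic version $H^{\rm per}$ of \eqref{eq:model} on $\Z/T\Z$, with $T=\lfloor L^{2-\delta}\rfloor$. Let $z=E+i\eta$, with $E$ in the bulk and $L^{-2+6\delta}\le\eta\le1$, and put $\ell_\eta=L/\sqrt\eta$. For $L\ge L(\kappa,\delta,D)$, with probability at least $1-L^{-D}$,
\[
|G^{\rm per}_{xy}(z)-m_{sc}(z)\delta_{xy}|^2\le\frac{L^\delta}{\ell_\eta\eta}\Big(1+\frac{\dist(x,y)}{\ell_\eta}\Big)^{-D}\qquad\text{for all }x,y\in\Z/T\Z.
\]

\noindent
\textbf{[Loc] Locality of the spectral shift.} There are absolute constants $L_0,C,c>0$ with the following property. Let $H$ be a chain with $L\ge L_0$, let $\Gamma$ be an interval of blocks, let $|E|\le3$, and put
\[
s_\Gamma(H,E)=\ind(H-E)-\ind(H_{\Gamma^c}-E).
\]
If $H'$ is the restriction of $H$ to an interval of blocks containing all blocks of $H$ within $k$ blocks of $\Gamma$, then
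\[
\P\{s_\Gamma(H,E)\ne s_\Gamma(H',E)\}\le|\Gamma|L^Ce^{-ck/L}.
\]

\begin{remarks}\label{rem:inputs}
\begin{enumerate}
\item Peled, Schenker, Shamis and Sodin \cite[Theorems 2 and 3]{psss} prove the bound in [WM] for $H_0+\bigoplus_jV_j$. Here $H_0$ is any deterministic real symmetric matrix, and the $V_j$ are independent GOE matrices of sizes $w_j$ with off-diagonal variance $1/w_j$. Comparing variances, we can write $A_j$ as $\frac13V_j$ plus an independent Gaussian matrix. Conditioning then gives [WM].
\item Estimate [LL] is the entrywise local law of Erd\H os and Riabov \cite[Theorem 3.3 and Proposition 2.8]{er}, for the translation-invariant profile \eqref{eq:model}. It is not used in Theorem \ref{thm:gen}.
\item Estimate [Loc] is proved in section \ref{sec:loc}. The theorem of \cite{drogin} does not apply to triangular $B_j$.
\end{enumerate}
\end{remarks}

Let $I_1,\dots,I_m\subset[-3,3]$ be disjoint intervals of length at most $h\le1$. Put $\lambda_a=\E\,\xi[I_a]$, $\Delta_{ab}=\dist(I_a,I_b)$, and
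\begin{equation}\label{eq:theta}
\ell=L^2\log\frac Lh,\qquad
\theta=\ell h+\max_{a\ne b}\,\min\Big\{\ell\Delta_{ab},\ \frac{h\sqrt{\ell L}}{\Delta_{ab}}\Big\}.
\end{equation}
The maximum is omitted if $m=1$, and the minimum is zero if $\Delta_{ab}=0$.

\begin{theorem}\label{thm:gen}
For every $m\ge1$ and $R\ge2$ there are constants $c,C>0$ such that, if $L\ge L_0$, $N\ge L^2$ and $\ell h\le c$, then
\[
\E\prod_{a=1}^mz_a^{\xi[I_a]}=\exp\Big\{\sum_{a=1}^m\lambda_a(z_a-1)+\cR(z)\Big\},\qquad
|\cR(z)|\le C\,Nh\,\theta\sum_{a=1}^m|z_a-1|^2,
\]
on the complex polydisc $\max_a|z_a|<R$, and $\cR$ is holomorphic there.
\end{theorem}

There is no upper bound on $N$. Since the error appears in the exponent, the theorem also controls very unlikely events.

\begin{corollary}\label{cor:tv}
Let $L\ge L_0(\kappa)$ and $N\ge L^2$. Suppose that $I_1,\dots,I_m$ lie in the bulk and have length exactly $h$.
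\begin{enumerate}
\item With $C=C(m,\kappa)$,
\[
\dtv\Big((\xi[I_a])_{a\le m},\ \bigotimes_{a\le m}\Po(\lambda_a)\Big)\le C\theta .
\]
If all $\Delta_{ab}\ge L^{-1/2}$, then $\theta\le2\ell h$.
\item Let $m=1$ and $\ell h\le c$. Then $-\log\P\{\xi[I_1]=0\}$, and each cumulant of $\xi[I_1]$ of fixed order, equals $\lambda_1(1+O(\ell h))$. If $\ell h\to0$ and $Nh\to\infty$, then $\xi[I_1]/\lambda_1$ satisfies a large deviation principle on $[0,\infty)$ with speed $\lambda_1$ and rate function $x\log x-x+1$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:proc}
Let $L\to\infty$, and let $e_1,\dots,e_m$ be energies in the bulk, which may depend on $N$. Assume that either
\begin{enumerate}
\item $L^2\log N=o(N)$, and $|e_a-e_b|\ge N^{-1/4}$ for $a\ne b$; or
\item $L\le N^\alpha$ for some $\alpha<\frac27$, and $N|e_a-e_b|\to\infty$ for $a\ne b$.
\end{enumerate}
Then the processes $\sum_j\delta_{Nn_{sc}(e_a)(E_j-e_a)}$, $1\le a\le m$, converge jointly in law to independent Poisson processes of unit intensity.
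\end{corollary}

\begin{corollary}\label{cor:gumbel}
Let $L=\lfloor N^\alpha\rfloor$ with $0<\alpha<\frac27$, and let $J\subset(-2,2)$ be a fixed compact interval of positive length. Then, with $E_{N+1}=\infty$, for every $x\in\R$,
\[
\P\Big\{\max_{j:\,E_j\in J}N\,N_{sc}\big((E_j,E_{j+1})\big)\le\log\big(N\,N_{sc}(J)\big)+x\Big\}\longrightarrow e^{-e^{-x}}.
\]
\end{corollary}

We do not treat non-Gaussian entries or the critical windows $|I|\asymp L^{-2}$. The restriction $\alpha<\frac27$ in the last two corollaries comes only from the two-interval bound of Lemma \ref{lem:pair}, and we do not expect it to be optimal.

\subsection{Outline of the argument}
\begin{enumerate}
\item We group the blocks into cells of about $\ell$ sites and expand the generating function by inclusion and exclusion over sets of cells. By [Loc] and [WM], removing a cell rarely changes any of the counts. The expansion is therefore a convergent polymer expansion, in the sense of \cite{kp}. It is exact, and it replaces the approximation by an independent array used in \cite{minami,hk,fz}.
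\item The nonlinear part of the exponent is governed by the event that a few adjacent cells carry two eigenvalues. For eigenvalues in different intervals, we bound this probability by averaging over translations and dilations of $H$.
\item The local law identifies the intensity, by the method of Fan and Zou \cite{fz}. It also shows that the variance is much smaller than the mean above the scale $L^{-2}$.
\item We prove [Loc] by Schenker's fluctuation method \cite{schenker}, in the Mermin--Wagner form of \cite{cpss}, using Drogin's idea \cite{drogin} of stretching a single solution. Deformations of the diagonal blocks are used for the block Anderson model by Yin \cite{yin}, who builds on work of Drogin. The ingredient specific to our setting is an explicit flow that needs no bound on $B_j^{-1}$.
\end{enumerate}

\subsection{Contents}
Theorem \ref{thm:gen} is proved in section \ref{sec:gen}, and the intensity is computed in section \ref{sec:dos}. Section \ref{sec:laws} contains the proofs of the corollaries and of Theorem \ref{thm:main}. Section \ref{sec:loc} proves [Loc] and does not depend on sections \ref{sec:gen}--\ref{sec:laws}. The constants $C,c>0$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A fixed real number is almost surely not an eigenvalue of any principal submatrix of $H$; we use this without comment.

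\section{The generating function of the eigenvalue counts}\label{sec:gen}

We begin with the bound for two intervals.

\begin{lemma}\label{lem:pair}
Let $H$ be a chain with $\nu$ sites. Let $I,I'\subset[-3,3]$ be disjoint intervals of length at most $h$, at distance $\Delta$. Then
\[
\E\,\xi[I]\xi[I']\le C\nu h\Big(\nu h+\min\Big\{\nu\Delta,\frac{h\sqrt{\nu L}}\Delta\Big\}\Big).
\]
\end{lemma}

\begin{proof}
1. Put $\sigma=(\nu L)^{-1/2}$. Let $\varrho$ be the density of the $d\le2\nu L$ independent entries. For fixed $H\ne0$, the function $t\mapsto\log(e^{dt}\varrho(e^tH))$ is concave, and its second derivative is $O(d)$ within distance $1$ of its maximum point. Since $d\sigma^2\le2$, it stays above its value at $0$ minus $C$ on whichever of $[0,\sigma]$ and $[-\sigma,0]$ points towards the maximum. The same holds for $s\mapsto\log\varrho(H+s)$, whose second derivative is $-\nu W$. Changing variables, we obtain for every measurable $F\ge0$
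\begin{equation}\label{eq:avg}
\E F(H)\le\frac C\sigma\int_{-\sigma}^\sigma\E F(H+s)\,ds
\le\frac{C'}{\sigma^2}\int_{-\sigma}^\sigma\!\int_{-\sigma}^\sigma\E F(e^tH+s)\,dt\,ds .
\end{equation}
Also, by [WM] and the Cauchy--Schwarz inequality, any two intervals $J,J'$ of length at most $u$ satisfy
\begin{equation}\label{eq:cs}
\E\,\xi[J]\xi[J']\le C(\nu u+\nu^2u^2).
\end{equation}
If $\Delta\le h$, the lemma follows from [WM] for an interval of length $3h$. From now on, $\Delta>h$.

2. We prove the bound $C\nu^2h\Delta$. If $\nu\Delta\ge1$, it follows from \eqref{eq:cs}. Otherwise $\Delta\le\sigma$, because $\nu\ge L$. For two eigenvalues $E,E'$, the set of $|s|\le\sigma$ with $E+s\in I$ and $E'+s\in I'$ has measure at most $h$. It is empty unless $0<|E-E'|\le3\Delta$ and $\dist(E,I)\le\sigma$. Every such pair lies in one of $O(\sigma/\Delta)$ fixed intervals of length $6\Delta$. By [WM], the expected number of these pairs is $O(\nu^2\sigma\Delta)$. Now use the first inequality in \eqref{eq:avg}.

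3. Divide $I$ and $I'$ into pieces of length at most $\sigma\Delta$, and consider two pieces $J\ni e$ and $J'\ni e'$. For $E\ne E'$, the map $(s,t)\mapsto(e^tE+s,e^tE'+s)$ is injective, with Jacobian $e^t|E-E'|$. Hence the set of $(s,t)\in[-\sigma,\sigma]^2$ mapped into $J\times J'$ has measure at most $C|J||J'|/\Delta$. It is empty unless
\[
|E-e|\le C\sigma,\qquad|(E'-E)-(e'-e)|\le C\sigma\Delta .
\]
These conditions place $(E,E')$ in one of $O(1/\Delta)$ fixed squares of side $C\sigma\Delta$. By \eqref{eq:avg} and \eqref{eq:cs},
\[
\E\,\xi[J]\xi[J']\le\frac{C|J||J'|}{\sigma^2\Delta^2}\big(\nu\sigma\Delta+\nu^2\sigma^2\Delta^2\big)
=C|J||J'|\Big(\frac\nu{\sigma\Delta}+\nu^2\Big).
\]
Summing over the pieces completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
We work on the polydisc $|z_a|\le R_1:=R+1$. Constants may depend on $m$ and $R$.

1. \emph{The expansion.} Let $k=\lceil C_1L\log(L/h)\rceil$, with $C_1$ chosen in step 2. Group the blocks into consecutive \emph{cells} $1,\dots,M$, each containing between $k$ and $2k$ blocks. If $n<k$, use a single cell. Put $p=h\min\{N,2k(L+1)\}$. Then
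\[
h\le p\le C\ell h,\qquad Mp\le CNh,
\]
and we may assume that $p$ is as small as we wish. For sets of cells $\cA,\cB$, define
\[
F_\cB=\prod_az_a^{\xi(H_\cB;I_a)},\qquad
\widehat F_\cA=\sum_{\cB\subset\cA}(-1)^{\#(\cA\setminus\cB)}F_\cB,\qquad w_\cA=\E\widehat F_\cA,
\]
with $F_\emptyset=1$. M\"obius inversion gives $F_\cB=\sum_{\cA\subset\cB}\widehat F_\cA$. The matrix $H_\cB$ is the direct sum of independent matrices, one for each maximal interval of cells in $\cB$. Therefore $\widehat F_\cA$ and $w_\cA$ factor over the maximal intervals of $\cA$.

Let $Z_q=\E F_{[1,q]}$ and $Z_0=Z_{-1}=1$. Sorting the sets $\cA\subset[1,q]$ by the maximal interval that contains $q$, if there is one, we get
\begin{equation}\label{eq:rec}
Z_q=Z_{q-1}+\sum_{r=1}^qw_{(q-r,q]}\,Z_{q-r-1}.
\end{equation}
We shall use the following consequence of [WM], obtained by expanding in powers of $y-1$. For $\xi_a=\xi(H_\cB;I_a)$, $y\ge1$ and $j\ge0$,
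\begin{equation}\label{eq:expmom}
\E\big[\xi_a(\xi_a-1)\cdots(\xi_a-j+1)\,y^{\xi_a}\big]\le(Cyp\,\#\cB)^je^{Cyp\,\#\cB}.
\end{equation}

2. \emph{Long intervals of cells.} For a cell $q$, let $\Omega_{q,1}$ be the event that $H_\cB$ has an eigenvalue in $\bigcup_aI_a$ for some $\cB\subset[q-1,q+1]$. Its probability is at most $Cp$. For $r\ge2$, let $\Omega_{q,r}$ be the event that
\[
s_q(H_\cB,E)\ne s_q(H_{\cB\cap[q-r+1,q+r-1]},E)
\]
for some interval of cells $\cB$ with $q\in\cB\subset[q-r,q+r]$ and some endpoint $E$ of some $I_a$. By [Loc],
\[
\P(\Omega_{q,r})\le Cr^2kL^Ce^{-c(r-1)k/L}\le h^r\le p^r,
\]
provided $C_1$ is large. Each $\Omega_{q,r}$ depends only on the restriction of $H$ to the cells in $[q-r,q+r]$.

Suppose that none of the events $\Omega_{q,r}$, $r\ge1$, occurs. For an interval of cells $\cB\ni q$, the number $\xi(H_\cB;I_a)-\xi(H_{\cB\setminus\{q\}};I_a)$ is the increment of $s_q(H_\cB,\cdot)$ between the endpoints of $I_a$. It does not change when $\cB$ is shrunk step by step to $\cB\cap[q-1,q+1]$, and so it is zero. It follows that $F_{\cB\cup\{q\}}=F_{\cB\setminus\{q\}}$ for every set $\cB$. Thus $\widehat F_\cA=0$ whenever $q\in\cA$.

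Now let $\cA$ be an interval of $s$ cells. If $\widehat F_\cA\ne0$, then for each $q\in\cA$ some $\Omega_{q,r_q}$ occurs. By the Vitali covering lemma, the intervals $[q-r_q,q+r_q]$ have a disjoint subfamily of total length at least $s/3$. For this subfamily, $\sum r_q\ge s/9$. Events belonging to disjoint intervals are independent, so a union bound over the subfamilies gives
\[
\P\{\widehat F_\cA\ne0\}\le(Cp)^{s/18}\Big(1+\sum_{r\ge1}(Cp)^{r/2}\Big)^s\le2^s(Cp)^{s/18}.
\]
By \eqref{eq:expmom} and H\"older's inequality, $\|\widehat F_\cA\|_2\le C^s$. Consequently
\begin{equation}\label{eq:long}
|w_\cA|\le(Cp^{1/36})^s.
\end{equation}

3. \emph{Short intervals of cells.} Let $\#\cB\le72$. By \eqref{eq:expmom}, $|\E F_\cB-1|\le Cp$. The difference $F_\cB-1-\sum_a(z_a-1)\xi_a$ vanishes when $\sum_a\xi_a\le1$. Distinguishing whether or not $\max_a\xi_a\ge2$, we can bound it by
\[
C\sum_{a<b}\xi_a\xi_b+C\sum_a\xi_a(\xi_a-1)R_1^{m\xi_a}.
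\]
The expectation of this expression is at most $Cp\theta$. To see this, use \eqref{eq:expmom} for the second sum. For the first, use Lemma \ref{lem:pair} within each maximal interval of $\cB$, and independence between different ones. Hence, for $1\le\#\cA\le72$, the weight $w_\cA$ is $O(p)$ and differs from an affine function of $z$ by $O(p\theta)$. Since $p\le C\theta$, we conclude with \eqref{eq:long} that
\begin{equation}\label{eq:weights}
\sum_r2^r|w_{(q-r,q]}|\le Cp,\qquad
\sum_rw_{(q-r,q]}=(\text{affine function of }z)+O(p\theta).
\end{equation}

4. \emph{Summation.} Put $u_q=Z_q/Z_{q-1}$, so that $u_0=1$. Equation \eqref{eq:rec} becomes
\[
u_q=1+\sum_{r=1}^q\frac{w_{(q-r,q]}}{u_{q-1}\cdots u_{q-r}}.
\]
By induction and \eqref{eq:weights}, all $u_q$ are well defined and $|u_q-1|\le Cp\le\frac14$. It follows that $|(u_{q-1}\cdots u_{q-r})^{-1}-1|\le C2^rp$, and therefore $\log u_q=\sum_rw_{(q-r,q]}+O(p^2)$.

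Thus $Z_M=e^\Psi$, where $\Psi=\sum_q\log u_q$ is holomorphic and differs from an affine function by $O(Mp\theta)=O(Nh\theta)$. By Cauchy's estimates, the second derivatives of $\Psi$ are $O(Nh\theta)$ for $\max_a|z_a|\le R$. At $z=(1,\dots,1)$ we have $\Psi=0$ and $\partial_a\Psi=\lambda_a$. Taylor's formula finishes the proof.
\end{proof}

\section{The intensity of the Poisson law}\label{sec:dos}

We first transfer [LL] to the resolvent $G(z)=(H-z)^{-1}$ of a chain.

\begin{lemma}\label{lem:transfer}
Let $\delta,D,z$ be as in \textup{[LL]}, let $L$ be large, and put $b=\lceil L^\delta\ell_\eta\rceil$.
\begin{enumerate}
\item If $[x-b,x+b]\subset[1,N]$, then $\|G_{xy}-m_{sc}\delta_{xy}\|_4^2\le CL^\delta/(\ell_\eta\eta)$ for all $y$. Moreover, the $x$-th column of $G$ is within $L^{-D}$, in the norm $\|\cdot\|_4$, of a function of the restriction of $H$ to $[x-b,x+b]$.
\item If $\Gamma$ is a union of blocks with $|\Gamma|\eta\ge1$, then $\|\sum_{x\in\Gamma}G_{xx}\|_2\le C|\Gamma|\log L$.
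\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $L\ll b\ll T$, so we may couple $H$ and $H^{\rm per}$ to agree on $[x-b,x+b]$. Let $u$ be the $x$-th column of $G^{\rm per}$, set to zero outside $[x-b/2,x+b/2]$. By [LL], for any fixed $D'$, the vector $(H^{\rm per}-z)u-\delta_x$ has norm at most $L^{-D'}$ with probability at least $1-L^{-D'}$. This vector is unchanged if $H^{\rm per}$ is replaced by $H$, or by the restriction of $H$ to $[x-b,x+b]$. Hence the $x$-th columns of both of these resolvents are within $L^{-D'}/\eta$ of $u$. On the exceptional event, both resolvents have norm at most $1/\eta\le L^2$. This proves (1).

2. By the Schur complement formula, $\sum_{x\in\Gamma}G_{xx}=f(i)$, where
\[
f(\zeta)=\Tr(H_\Gamma-\Sigma_1-\zeta\Sigma_2-z)^{-1}.
\]
The matrices $\Sigma_1$ and $\Sigma_2\ge0$ are real symmetric and do not depend on $H_\Gamma$. The function $f$ is bounded and holomorphic on $\Im\zeta\ge0$, so $f(i)$ is the Poisson average of its values on $\R$. For real $\zeta$, [WM] shows that the number of eigenvalues of $H_\Gamma-\Sigma_1-\zeta\Sigma_2$ within $2^j\eta$ of $E$ has $\|\cdot\|_2$ norm at most $C|\Gamma|2^j\eta$, for $j\ge0$. A dyadic decomposition gives $\|f(\zeta)\|_2\le C|\Gamma|\log L$.
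\end{proof}

The next result is the analogue for \eqref{eq:model} of the estimate of Fan and Zou \cite[Lemma 2.6]{fz}. Its first step is their argument.

\begin{proposition}\label{prop:dos}
If $L\ge L_0(\kappa)$ and $N\ge L^2$, then $|n_N(E)-n_{sc}(E)|\le CL^{-1/25}$ for all $E$ in the bulk.
\end{proposition}

\begin{proof}
1. Write $H=(H'+H'')/\sqrt2$ with independent copies $H',H''$. The Gaussian variable $g=\Tr H''/(\sqrt2N)$ has variance $1/(2NW)$ and is independent of $H-g$. By [WM] for $H'$, the density of states of $H-g$ is bounded. Since $n_N$ is its convolution with the law of $g$,
\begin{equation}\label{eq:lip}
\sup|n_N|\le C,\qquad\sup|n_N'|\le C\sqrt{NL}.
\end{equation}
Suppose that $L^2\le N\le L^{2.1}$, and take $\eta=L^{-1.6}$, $\delta=0.01$. By \eqref{eq:lip}, $n_N(E)$ differs from its Poisson average $(\pi N)^{-1}\E\Im\Tr G(E+i\eta)$ by at most $C\eta\sqrt{NL}\log L\le CL^{-1/25}$. Apply Lemma \ref{lem:transfer}(2) to the blocks within $b$ sites of the ends, and Lemma \ref{lem:transfer}(1) to the other sites. As $\ell_\eta\eta=L^{0.2}$ and $b\le2L^{1.81}$, we get $N^{-1}\E\Tr G=m_{sc}+O(L^{-0.09})$. This proves the proposition for $N\le L^{2.1}$.

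2. For $\nu\ge L^{2.05}$, let
\[
f_\nu(E)=\E\ind(H_L^{\nu+L}-E)-\E\ind(H_L^\nu-E),\qquad f_\nu'=(\nu+L)n_{\nu+L}-\nu n_\nu .
\]
Place the blocks of size $L+1$ last. Then $f_\nu(E)=\E s_\Gamma(H_L^{\nu+L},E)$, where $\Gamma$ is the first block, and $0\le s_\Gamma\le L$. The first $\lfloor\nu/(2L)\rfloor$ blocks of $H_L^{\nu+L}$ and of $H_L^{\nu+2L}$ form chains with the same law. By [Loc],
\[
|f_{\nu+L}-f_\nu|\le L^Ce^{-c\nu/L^2}\quad\text{on }[-3,3].
\]
By \eqref{eq:lip}, $|f_\nu''|\le C\nu^2$. Interpolating between these bounds gives $|f_{\nu+L}'-f_\nu'|\le\nu L^Ce^{-c\nu/L^2}$. For large $L$, the sum of the right side over $\nu\ge L^{2.05}$ is at most $1$.

3. Let $N>L^{2.1}$. Choose $\nu_0\in[L^{2.05},L^{2.05}+L)$ with $\nu_0\equiv N$ modulo $L$, and put $\nu_1=\nu_0+L\lceil\nu_0/L\rceil\le L^{2.1}$. By step 2, the numbers $f'_{\nu_0+jL}(E)$, $j\ge0$, differ from one another by at most $1$. By step 1, their average over $\nu_0+jL<\nu_1$ is
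\[
L\,\frac{\nu_1n_{\nu_1}(E)-\nu_0n_{\nu_0}(E)}{\nu_1-\nu_0}=L\big(n_{sc}(E)+O(L^{-1/25})\big).
\]
Hence each of them has this form. Summing them from $\nu_0$ to $N$ gives the result.
\end{proof}

\section{The limit laws and the threshold $|I|=L^{-2}$}\label{sec:laws}

\subsection{Consequences of the generating function estimate}

\begin{proof}[Proof of Corollary \ref{cor:tv}]
By Proposition \ref{prop:dos}, each $\lambda_a$ is comparable to $\Lambda:=Nh$. For (1), we may assume that $\theta$ is small, and we apply Theorem \ref{thm:gen} with $R=3$. Let $d_x$, $x\in\Z^m$, be the difference of the two probability mass functions.

If $\Lambda\le1$, the two generating functions differ by $O(\theta)$ on the torus $|z_a|=2$. Cauchy's estimates then give $\sum_x|d_x|\le C\theta$.

For $\Lambda>1$ we use a Fourier argument, as in \cite{bkn}. Put $x^0=(\lfloor\lambda_a\rfloor)_a$. For $t\in[-\pi,\pi]^m$,
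\[
g(t):=\sum_xd_xe^{i\langle x-x^0,t\rangle}=e^{Q(t)}(e^{\rho(t)}-1),
\]
where $Q(t)=\sum_a[\lambda_a(e^{it_a}-1)-ix_a^0t_a]$ and $\rho(t)=\cR(e^{it_1},\dots,e^{it_m})$. We have
\[
\Re Q\le-c\Lambda|t|^2,\quad|\nabla Q|\le C(1+\Lambda|t|),\quad|\rho|\le C\theta\Lambda|t|^2,\quad|\nabla\rho|\le C\theta\Lambda|t|.
\]
The higher derivatives of $Q$ are $O(\Lambda)$, and those of $\rho$ are $O(\theta\Lambda)$. Thus $|\partial^\beta g|\le C\theta\Lambda^{|\beta|/2}e^{-c\Lambda|t|^2}$ for $|\beta|\le m$. Let $v_x=(1+|x-x^0|^2/\Lambda)^m$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_x|d_x|\le\Big(\sum_xv_x^{-1}\Big)^{1/2}\Big(\sum_xv_xd_x^2\Big)^{1/2}\le C\Lambda^{m/4}\cdot\theta\Lambda^{-m/4}=C\theta .
\]
The last claim in (1) follows from $L\le\sqrt\ell$.

For (2), Theorem \ref{thm:gen} gives $\log\E z^{\xi[I_1]}=\lambda_1(z-1+O(\ell h))$ on each fixed disc, once $\ell h$ is small enough. The value $z=0$ gives the probability of an empty interval. The substitution $z=e^t$ gives the cumulants, by Cauchy's estimates, and the large deviation principle, by the G\"artner--Ellis theorem.
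\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:proc}]
Choose finitely many disjoint bounded intervals for each rescaled process. For large $N$, they correspond to disjoint energy intervals of length at most $h=C/N$. Then $\ell\le2L^2\log N=o(N)$. By Proposition \ref{prop:dos}, the means converge to the rescaled lengths. By Theorem \ref{thm:gen}, it remains to check that $\theta\to0$.

In case (1), two intervals attached to the same energy have $\ell\Delta\le C\ell/N\to0$. Two intervals attached to different energies have $h\sqrt{\ell L}/\Delta\le CN^{-3/4}\sqrt{\ell L}\to0$. In case (2), we bound the minimum in \eqref{eq:theta} by the geometric mean. For all positions of the intervals, this gives
\begin{equation}\label{eq:unif}
\theta\le\ell h+\big(h\,\ell^{3/2}L^{1/2}\big)^{1/2},
\end{equation}
which is $O(N^{-c})$ because $\frac72\alpha<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gumbel}]
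Measure lengths by $N\,N_{sc}$. Let $U$ be the length of $J$, and let $\Theta$ be the maximum in the statement. Divide $J$ into $K=\lceil U\log N\rceil$ pieces of length $\epsilon=U/K$, and continue this grid to the right. Let $t$ be a multiple of $\epsilon$ nearest to $\log U+x$. For $i\le K$, let $\mathcal E_i$ be the event that piece $i$ contains an eigenvalue and the next $t/\epsilon$ pieces contain none. Put $X=\sum_i1_{\mathcal E_i}$. Then
\[
\{\Theta>t+\epsilon\}\subset\{X\ge1\}\subset\{\Theta\ge t\}.
\]
It therefore suffices to prove that $X$ converges in law to $\Po(e^{-x})$ for every $x$.

For $i_1<\dots<i_j$, the intersection of the events $\mathcal E_{i_1},\dots,\mathcal E_{i_j}$ is empty unless successive indices differ by more than $t/\epsilon$. There are $(1+o(1))K^j/j!$ tuples with this spacing. Each involves $2j$ disjoint intervals of Lebesgue measure at most $h=C\log N/N$. By Theorem \ref{thm:gen}, \eqref{eq:unif} and Proposition \ref{prop:dos}, any subfamily of these intervals, of total length $u$, contains no eigenvalue with probability $e^{-u}(1+O(N^{-c}))$. By inclusion and exclusion, the intersection has probability
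\[
e^{-jt}\big((1-e^{-\epsilon})^j+O(N^{-c})\big)=(1+o(1))(e^{-x}/K)^j,
\]
uniformly in the tuple. Thus $\E\binom Xj\to e^{-jx}/j!$ for all $j$, as required.
\end{proof}

\subsection{The variance above the threshold}

\begin{proposition}\label{prop:var}
Under the assumptions of Theorem \ref{thm:main}\textup{(2)}, for every $\epsilon>0$ and all large $N$,
\[
\Var\xi[I]\le L^\epsilon\Big(\frac{N\sqrt{|I|}}L+L^2|I|\Big).
\]
\end{proposition}

\begin{proof}
Choose $\delta<\min\{\epsilon,1\}/20$ so small that $\eta_0:=L^{-2+7\delta}\le|I|$ for large $N$.

1. Let $z=E+i\eta$, with $E\in\bar I$ and $\eta_0\le\eta\le|I|$. Put $F=\Tr G-\E\Tr G$. We claim that
\begin{equation}\label{eq:varG}
\|F\|_2\le L^{2\delta}\big((N/L)^{1/2}\eta^{-3/4}+L\eta^{-1/2}\big).
\end{equation}
Let $S_{xy}=\E H_{xy}^2$. Multiply the identity $1+zG_{xx}=\sum_yH_{xy}G_{yx}$ by $\bar F$ and integrate by parts in the Gaussian entries. The result is
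\begin{equation}\label{eq:sd}
\E\Big[\Big(zG_{xx}+\sum_yS_{xy}G_{xx}G_{yy}+\sum_{y\ne x}S_{xy}G_{xy}^2\Big)\bar F\Big]
=-\sum_y(2-\delta_{xy})S_{xy}\E\big[G_{xy}\overline{(G^2)_{xy}}\big].
\end{equation}
Let $\Gamma$ be the union of the blocks within $2b$ sites of the ends, and sum \eqref{eq:sd} over $x\notin\Gamma$. For these $x$ we have $\sum_yS_{xy}=1$. Hence the sum of the expressions in parentheses is a constant plus
\[
(z+2m_{sc})\Tr G+Y+\sum_{x\notin\Gamma}r_x,
\]
where
\begin{align*}
r_x&=(G_{xx}-m_{sc})\sum_yS_{xy}(G_{yy}-m_{sc})+\sum_{y\ne x}S_{xy}G_{xy}^2,\\
Y&=-(z+2m_{sc})\sum_{x\in\Gamma}G_{xx}+m_{sc}\sum_y\Big(\sum_{x\notin\Gamma}S_{xy}-1_{y\notin\Gamma}\Big)(G_{yy}-m_{sc}).
\end{align*}
The last sum has $O(L)$ nonzero terms. Lemma \ref{lem:transfer} gives $\|Y\|_2\le Cb\log L$ and $\|r_x\|_2\le CL^\delta/(\ell_\eta\eta)$. It also shows that, up to an error smaller than any power of $N$, the variable $r_x$ depends only on the restriction of $H$ to $[x-2b,x+2b]$. Therefore
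\[
\Var\sum_{x\notin\Gamma}r_x\le\frac{CNbL^{2\delta}}{(\ell_\eta\eta)^2}\le\frac{CNL^{3\delta}}{\ell_\eta\eta^2}.
\]
On the right of \eqref{eq:sd}, write $G^2=\partial_zG$ as a Cauchy integral over the circle of radius $\eta/2$. By Lemma \ref{lem:transfer}(1), and since $\ell_\eta\eta\le L$, the sum of the right sides is at most $CNL^\delta/(\ell_\eta\eta^2)$ in absolute value. Finally, $|z+2m_{sc}|=|z^2-4|^{1/2}\ge c$. Thus
\[
c\|F\|_2^2\le\|F\|_2\Big(b\log L+\Big(\frac{NL^{3\delta}}{\ell_\eta\eta^2}\Big)^{1/2}\Big)+\frac{NL^\delta}{\ell_\eta\eta^2},
\]
which implies \eqref{eq:varG}.

2. Theorem \ref{thm:gen} gives $\Var\xi[J]\le CN|J|$ for intervals $J\subset[-3,3]$ with $|J|\le(L\log L)^{-2}$. Subdividing and using the triangle inequality, we obtain for all intervals $J\subset[-3,3]$
\begin{equation}\label{eq:crude}
(\Var\xi[J])^{1/2}\le C\sqrt N\big(\sqrt{|J|}+|J|L\log L\big).
\end{equation}
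Moreover, $\Var\xi[J]\le CN$ for every interval $J$. This follows from the Efron--Stein inequality, because resampling the entries $(H_{xy})_{y\ge x}$ is a perturbation of rank at most two.

3. Let $\mathcal C$ run from the left endpoint of $I$ to the right endpoint, along the other three sides of the square above $I$. Then $\xi[I]=\pi^{-1}\Im\int_{\mathcal C}\Tr G(z)\,dz$. By \eqref{eq:varG}, the part with $\Im z\ge\eta_0$ has standard deviation at most
\[
CL^{2\delta}\big((N/L)^{1/2}|I|^{1/4}+L|I|^{1/2}\big).
\]
The segment of height $\eta_0$ above an endpoint $e$ contributes $\pm\pi^{-1}$ times
\[
\sum_j\arctan\frac{\eta_0}{E_j-e}=\int_0^\infty\big(\xi[(e,e+t)]-\xi[(e-t,e)]\big)\frac{\eta_0\,dt}{t^2+\eta_0^2}.
\]
Use \eqref{eq:crude} for $t\le1$ and the bound $CN$ for $t>1$. The standard deviation is at most $C\sqrt N(\sqrt{\eta_0}+\eta_0L\log^2L)\le\sqrt NL^{-1+8\delta}$. Since $|I|\ge L^{-2}$, the proposition follows.
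\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) follows from Proposition \ref{prop:dos} and Corollary \ref{cor:tv} with $m=1$; the bound on the distance is trivial if $|I|>1$.

In part (2), $\lambda\ge cN|I|\to\infty$, and Proposition \ref{prop:var} gives $\Var\xi[I]\le N^{-4c'}\lambda$ for some $c'>0$. By Chebyshev's inequality, $|\xi[I]-\lambda|\le N^{-c'}\sqrt\lambda$ with probability tending to one. Every Poisson law gives an integer $j\ge1$ mass at most $(2\pi j)^{-1/2}$. It therefore gives this set of values mass at most $C(N^{-c'}+\lambda^{-1/2})$.
\end{proof}

\section{Localization: Proof of the locality of the spectral shift}\label{sec:loc}

Let $H$ be a chain with $n$ blocks and $L\ge L_0$, and fix $|E|\le3$. All constants in this section are absolute. Let $G(j,k)$ denote the blocks of $(H-E)^{-1}$. We shall deduce [Loc] from the following decay estimate.

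\begin{proposition}\label{prop:decay}
For $1\le k\le n$, we have $\P\{\|G(k,1)\|>L^Ce^{-ck/L}\}\le L^Ce^{-ck/L}$.
\end{proposition}

Define
\begin{equation}\label{eq:ric}
D_n=A_n-E,\qquad D_j=A_j-E-B_jD_{j+1}^{-1}B_j^T,\qquad Q_j=(1+D_j^2)^{-1}.
\end{equation}
For a coordinate vector $e$ of the first block, the vectors $\psi_j=G(j,1)e$ satisfy
\begin{equation}\label{eq:psi}
\psi_1=D_1^{-1}e,\qquad\psi_j=D_j^{-1}y_j,\qquad y_j:=-B_{j-1}^T\psi_{j-1}\quad(j\ge2).
\end{equation}
Since $\E e^{\|A_j\|}$ and $\E e^{\|B_j\|}$ are bounded, we can fix $K\ge1$ such that each of $\|A_j-E\|$, $\|B_j\|$ exceeds $K$ with probability at most $\frac1{200}$.

We need two lemmas. The first constructs a deformation of $D_j$ that stretches $\psi_j$ without turning it. The second will show that the rate of stretching is often bounded below.

\begin{lemma}\label{lem:flow}
Let $w\le L+1$, let $b\in\R^w$ be a unit vector, and let $B$ be a matrix with $w$ columns and $\|B\|\le K$. There is a smooth flow $D\mapsto D(t)$, $t\in\R$, on the invertible symmetric $w\times w$ matrices, with the following properties.
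\begin{enumerate}
\item The vector $v=D^{-1}b$ satisfies $\dot v=rv$, where
\[
r=\frac{\langle b,(1+D^2)^{-1}b\rangle^2}{1+|Bv|^2+\langle b,v\rangle^2}\in(0,1],\qquad|\dot r|\le C.
\]
\item The first two time derivatives of $D$ and of $BD^{-1}B^T$ have trace norm at most $C$.
\item The Jacobian $J_t$ of the time-$t$ map satisfies $J_tJ_{-t}\ge e^{-CLt^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $R=(D-i)^{-1}$ and write $Rb=p+iq$, so that $q=(1+D^2)^{-1}b$ and $p=Dq$. Put
\[
a=\langle b,q\rangle=\langle p,v\rangle,\qquad s=\langle b,v\rangle,\qquad\chi=(1+|Bv|^2+s^2)^{-1}.
\]
The flow is generated by the vector field
\begin{equation}\label{eq:field}
X(D)=-\chi\big[a(bp^T+pb^T)-s\,pp^T\big].
\end{equation}
We have $Xv=-\chi a^2b$, and so $\dot v=-D^{-1}Xv=rv$ with $r=\chi a^2$. Moreover,
\begin{equation}\label{eq:inv}
\frac d{dt}D^{-1}=\chi\big[a(vq^T+qv^T)-s\,qq^T\big].
\end{equation}
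The quantities $R,p,q,a,\chi,\chi s,\chi Bv$ are bounded. Hence $X$ is bounded, and \eqref{eq:inv} is $O(1+|v|)$. Since $|v(t)|\le e^{|t|}|v(0)|$, neither $D$ nor $D^{-1}$ blows up, and the flow exists for all times.

2. We have
\[
\dot R=-RXR,\qquad\dot s=rs,\qquad B\dot v=rBv,\qquad\dot\chi=-2r\chi(1-\chi).
\]
Thus the seven bounded quantities of step 1 also have bounded time derivatives. This gives $|\dot r|\le C$. It also gives (2), because both \eqref{eq:field} and $B(\frac d{dt}D^{-1})B^T$ are sums of three rank-one matrices built from these quantities, $b$ and $B$.

3. In a symmetric direction $Z$, the differentials are
\[
dp[Z]=-\Re(RZR)b,\qquad da[Z]=-\langle b,\Im(RZR)b\rangle,\qquad ds[Z]=-\langle v,Zv\rangle .
\]
Differentiating $\chi$, $s$, $a$ and $p$ in turn in \eqref{eq:field}, we find
\[
\dv X=-2r(1-\chi)-r-\chi\,da[bp^T+pb^T]+\Tr\mathcal L,
\]
where $\mathcal LZ=dp[Z]u^T+u\,dp[Z]^T$ and $u=\chi(sp-ab)$. The first three terms have bounded time derivatives. The time derivative of $\mathcal L$ is a sum of two linear maps on symmetric matrices. Each has rank at most $w$, and is bounded by $C$ with respect to the Hilbert--Schmidt norm. Hence $|\frac d{dt}\dv X|\le CL$. Since $\log J_t=\int_0^t\dv X(D(t'))\,dt'$, statement (3) follows.
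\end{proof}

Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $A_i,B_i$ with $i\ge j$.

\begin{lemma}\label{lem:trans}
There is $c_0>0$ such that, for $2\le j\le n-2$, the event
\[
\cT_j=\big\{\|A_j-E\|,\|B_{j-1}\|,\|B_j\|\le K\big\}\cap\big\{D_j^2Q_j+B_jQ_{j+1}B_j^T\ge c_0\big\}
\]
satisfies $\P(\cT_j\mid\mathcal F_{j+3})\ge\frac34$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $\mathcal F_{j+3}$.

1. For a small absolute $\delta>0$, each of the following fails with probability at most $\frac1{20}$:
\begin{itemize}
\item[(i)] $\|A_i-E\|,\|B_i\|\le K$ for $|i-j|\le1$;
\item[(ii)] $D_{j+1}$ and $D_{j+2}$ each have at most $L/40$ eigenvalues in $(-\delta,\delta)$;
\item[(iii)] $B_jB_j^T$ has at most $L/20$ eigenvalues below $\delta^2$.
\end{itemize}
For (i), this is the choice of $K$. For (ii), use [WM] and Markov's inequality.

For (iii), let block $j$ have size $L+\iota$, with $\iota\in\{0,1\}$. The nonzero entries of row $x$ of $B_j$ are the first $x-\iota$. Delete the first $d=\lfloor L/40\rfloor$ rows, and call the result $B'$. By Gram--Schmidt orthogonalization, $\det(B'B'^T)$ is a product of at most $L$ independent variables with law $\chi^2_{d+1-\iota}/W$. For large $L$, this gives $\E\det(B'B'^T)^{-1}\le C^L$. Thus, with probability at least $\frac{19}{20}$, we have $\det(B'B'^T)\ge C^{-L}/40$ and $\|B'\|\le K$. In that case, the number $d'$ of eigenvalues of $B'B'^T$ below $\delta^2$ satisfies $\delta^{2d'}K^{2L}\ge C^{-L}/40$. So $d'\le L/40$ if $\delta$ is small, and (iii) follows by interlacing.

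2. Assume (i)--(iii). By \eqref{eq:ric}, $D_{j+1}$ is the sum of a matrix of norm at most $K_1=K+K^2/\delta$ and a matrix of rank at most $L/40$. It therefore has at most $L/40$ eigenvalues outside $[-K_1,K_1]$. Put $U=B_jQ_{j+1}B_j^T$ and $\gamma^2=\delta^2/(1+K_1^2)$.

Consider the vectors $f$ in the spectral subspace of $B_jB_j^T$ for $[\delta^2,\infty)$ such that $B_j^Tf$ lies in the spectral subspace of $D_{j+1}$ for $[-K_1,K_1]$. They form a subspace of codimension at most $L/10$, on which $\langle f,Uf\rangle\ge\gamma^2|f|^2$. Hence the spectral subspace $\mathcal U$ of $U$ for $[0,\gamma^2)$ has dimension at most $L/10$.

Let $\mathcal V$ be the spectral subspace of $D_{j+1}$ for $(-\delta,\delta)$, and let $P$ be the orthogonal projection onto $(\mathcal U+B_j\mathcal V)^\perp$. Then $P$ has rank at least $3L/4$.

3. Neither $\mathcal U$ nor $P$ depends on $A_j$. Condition on all the other blocks, and suppose that the two dimension bounds of step 2 hold. For a unit vector $f\in\mathcal U$ we have $Pf=0$. By Remark \ref{rem:inputs}(1), $P(A_j-E)f$ then has an independent Gaussian summand with covariance $P/(9(L+\iota))$. So, for small $\tau$,
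\[
\P\{|P(A_j-E)f|\le2\tau\}\le(C\tau)^{3L/4}.
\]
The unit sphere of $\mathcal U$ has a $(\tau/K)$-net with at most $(3K/\tau)^{L/10}$ points. Fix $\tau$ so small that the product of these two bounds is at most $\frac1{20}$. Altogether, with probability at least $\frac45$, we have (i)--(iii) and
\begin{equation}\label{eq:inj}
|P(A_j-E)f|\ge\tau|f|\qquad\text{for all }f\in\mathcal U .
\end{equation}

4. On this event, suppose that $\langle f,(D_j^2Q_j+U)f\rangle\le\epsilon^2$ for a unit vector $f$. Put $\phi=Q_jf$. Then
\[
|f-\phi|^2+|D_j\phi|^2=\langle f,D_j^2Q_jf\rangle\le\epsilon^2,\qquad|Q_{j+1}^{1/2}B_j^T\phi|\le(1+K)\epsilon .
\]
The second bound puts $D_{j+1}^{-1}B_j^T\phi$ within $C\epsilon$ of $\mathcal V$. Since $(A_j-E)\phi=D_j\phi+B_jD_{j+1}^{-1}B_j^T\phi$, we get $|P(A_j-E)f|\le C\epsilon$. On the other hand, $f$ is within $\epsilon/\gamma$ of $\mathcal U$. This contradicts \eqref{eq:inj} if $\epsilon$ is a small enough absolute constant. We take $c_0=\epsilon^2$.
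\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decay}]
We may assume that $k\ge L$.

1. \emph{A bound without decay.} The restriction of $(H-E)^{-1}$ to the blocks $1$ and $k$ is the inverse of a Schur complement to which [WM] applies. Hence $\P\{|\psi_k|>u\}\le CL/u$, and
\begin{equation}\label{eq:apriori}
\E|\psi_k|^{1/2}\le C\sqrt L .
\end{equation}

2. \emph{The deformation.} Condition on all the $B_j$. The change of variables $(A_j)\mapsto(D_j)$ is triangular, with Jacobian one. So the $D_j$ have the joint density
\[
\varrho=\mathrm{const}\cdot\exp\Big(-\frac W2\sum_j|A_j|^2\Big),\qquad A_j=E+D_j+B_jD_{j+1}^{-1}B_j^T,
\]
where $|A|^2=\sum_{x\le y}A_{xy}^2$ and the last term is absent for $j=n$.

Call $j\in[2,k]$ \emph{active} if $\|B_{j-1}\|\le K$ and $y_j\ne0$. Let $\Phi_t$ move each active $D_j$ by the flow of Lemma \ref{lem:flow}, with $b=y_j/|y_j|$ and $B=B_{j-1}$, and leave the other $D_j$ fixed. Let $r_j$ be the rate at time zero, with $r_j=0$ for inactive $j$. Since $y_j$ depends only on $D_1,\dots,D_{j-1}$, the map $\Phi_t$ is triangular. By Fubini's theorem, the change of variables formula holds for it, with $\mathcal J_t$ the product of the individual Jacobians.

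By \eqref{eq:psi} and induction on $j$, the map $\Phi_t$ multiplies each $\psi_j$ by a positive number. Lemma \ref{lem:flow}(1) gives, for $t\ge0$,
\begin{equation}\label{eq:gain}
|\psi_k|\circ\Phi_t\ge|\psi_k|\exp\Big(t\sum_jr_j-Ckt^2\Big).
\end{equation}
Only $A_1,\dots,A_k$ move. The inner product associated with $|\cdot|^2$ is bounded by the operator norm of one factor times the trace norm of the other. Lemma \ref{lem:flow}(2) therefore gives $\frac{d^2}{dt^2}|A_j(t)|^2\le C(1+\|A_j\|)$ for $|t|\le1$. Together with Lemma \ref{lem:flow}(3), this yields
\begin{equation}\label{eq:cost}
(\varrho\circ\Phi_t)\mathcal J_t\cdot(\varrho\circ\Phi_{-t})\mathcal J_{-t}\ge\varrho^2\exp\Big(-CLt^2\sum_{j\le k}(1+\|A_j\|)\Big).
\end{equation}

3. \emph{The rates.} Suppose that $\psi_k\ne0$, so that $y_j\ne0$ for $2\le j\le k$. Put $z_j=B_{j-1}\psi_j$ and $a_j=\langle y_j,Q_jy_j\rangle$. For active $j$,
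\begin{equation}\label{eq:rate}
r_j=\frac{a_j^2}{|y_j|^4+|y_j|^2|z_j|^2+\langle y_j,\psi_j\rangle^2}.
\end{equation}
Let $2\le j\le k-2$. Assume that $\cT_j$ holds and that $\min\{|\psi_{j-1}|,|\psi_{j+1}|\}\le|\psi_j|$. Then $j$ and $j+1$ are active. Since $y_j=D_j\psi_j$ and $y_{j+1}=-B_j^T\psi_j$, we have $a_j+a_{j+1}\ge c_0|\psi_j|^2$.

One of $|y_j|$ and $|z_{j+1}|$ is at most $K|\psi_j|$. By \eqref{eq:ric} and \eqref{eq:psi}, $y_j-z_{j+1}=(A_j-E)\psi_j$, so both are at most $2K|\psi_j|$. Also $|z_j|,|y_{j+1}|\le K|\psi_j|$, and $\langle y_{j+1},\psi_{j+1}\rangle=-\langle\psi_j,z_{j+1}\rangle$. The denominators in \eqref{eq:rate} for $j$ and $j+1$ are thus at most $C|\psi_j|^4$. It follows that $r_j+r_{j+1}\ge c$.

Either $|\psi_{j+1}|\le|\psi_j|$ or $|\psi_j|\le|\psi_{j+1}|$. Applying the above at $j$ or at $j+1$, we conclude that
\[
r_j+r_{j+1}+r_{j+2}\ge c\quad\text{on }\cT_j\cap\cT_{j+1}\cap\{\psi_k\ne0\},\qquad2\le j\le k-3 .
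\]
The event $\cT_j\cap\cT_{j+1}$ belongs to $\mathcal F_{j-1}$. By Lemma \ref{lem:trans}, its probability given $\mathcal F_{j+4}$ is at least $\frac12$. Along $j\in5\Z$, these events therefore dominate independent fair coin tosses. Using also $\E e^{\|A_j\|}\le C$, we obtain an event $\mathcal G$ with $\P(\mathcal G^c)\le Ce^{-ck}$ on which
\[
\sum_{j\le k}\|A_j\|\le Ck,\qquad\text{and either }\psi_k=0\text{ or }\sum_jr_j\ge ck .
\]

4. \emph{Conclusion.} On $\mathcal G$, for $0\le t\le1$, the bounds \eqref{eq:gain} and \eqref{eq:cost} give
\[
|\psi_k|^{1/4}\varrho\le e^{-ckt+CLkt^2}\Big[\big((|\psi_k|^{1/2}\varrho)\circ\Phi_t\big)\mathcal J_t\Big]^{1/2}\Big[(\varrho\circ\Phi_{-t})\mathcal J_{-t}\Big]^{1/2}.
\]
Take $t=c/(2CL)$, integrate over the $D_j$, and average over the $B_j$. By the Cauchy--Schwarz inequality and \eqref{eq:apriori},
\[
\E\big[|\psi_k|^{1/4}1_{\mathcal G}\big]\le e^{-c'k/L}\big(\E|\psi_k|^{1/2}\big)^{1/2}\le CL^{1/4}e^{-c'k/L}.
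\]
Markov's inequality and a union bound over the at most $L+1$ vectors $e$ complete the proof.
\end{proof}

\begin{proof}[Proof of \textup{[Loc]}]
Inertia is additive under Schur complements, so
\[
s_\Gamma(H,E)=\ind(H_\Gamma-E-\Sigma_--\Sigma_+).
\]
Here $\Sigma_+=BG_+(1,1)B^T$ acts in the last block of $\Gamma$, $G_+$ is the resolvent at $E$ of the chain to the right of $\Gamma$, and $B$ couples that chain to $\Gamma$. The matrix $\Sigma_-$ is defined in the same way on the left. An empty side contributes zero. Primes will denote the same objects for $H'$.

Suppose that in $H'$ the right chain is cut after $k'\ge k$ blocks, and let $\widetilde B$ be the coupling removed. We may assume $k\ge1$. The resolvent identity gives
\[
\Sigma_+-\Sigma_+'=-B\,G_+'(1,k')\,\widetilde B\,G_+(k'+1,1)\,B^T .
\]
Apply Proposition \ref{prop:decay} to both resolvent blocks, and Markov's inequality to $\|B\|$ and $\|\widetilde B\|$. The left side is treated in the same way, because reversing the order of the sites takes a chain to a chain. With new constants and $\epsilon=L^Ce^{-ck/L}$, we conclude that the two Schur complements differ in norm by at most $\epsilon$, except on an event of probability $\epsilon$.

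Off that event, the two indices agree unless $H_\Gamma-\Sigma_--\Sigma_+$ has an eigenvalue in $[E-\epsilon,E+\epsilon]$. By [WM], this has probability at most $C|\Gamma|\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bkn} A.\ D.\ Barbour, E.\ Kowalski, A.\ Nikeghbali: \emph{Mod-discrete expansions}, Probab.\ Theory Related Fields \textbf{158} (2014), 859--893.

\bibitem{bmp} L.\ V.\ Bogachev, S.\ A.\ Molchanov, L.\ A.\ Pastur: \emph{On the level density of random band matrices}, Math.\ Notes \textbf{50} (1991), 1232--1242.

\bibitem{bh} B.\ Brodie, P.\ D.\ Hislop: \emph{The density of states and local eigenvalue statistics for random band matrices of fixed width}, arXiv:2008.13167.

\bibitem{cmi} G.\ Casati, L.\ Molinari, F.\ Izrailev: \emph{Scaling properties of band random matrices}, Phys.\ Rev.\ Lett.\ \textbf{64} (1990), 1851--1854.

\bibitem{cs} N.\ Chen, C.\ K.\ Smart: \emph{Random band matrix localization by scalar fluctuations}, arXiv:2206.06439.

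\bibitem{cpss} G.\ Cipolloni, R.\ Peled, J.\ Schenker, J.\ Shapiro: \emph{Dynamical localization for random band matrices up to $W\ll N^{1/4}$}, Commun.\ Math.\ Phys.\ \textbf{405} (2024).

\bibitem{drogin} R.\ Drogin: \emph{Localization of one-dimensional random band matrices}, arXiv:2508.05802.

\bibitem{ek} L.\ Erd\H os, A.\ Knowles: \emph{The Altshuler--Shklovskii formulas for random band matrices I: the unimodular case}, arXiv:1309.5106.

\bibitem{er} L.\ Erd\H os, V.\ Riabov: \emph{The zigzag strategy for random band matrices}, arXiv:2506.06441.

\bibitem{fz} J.\ Fan, G.\ Zou: \emph{Poisson statistics of one-dimensional random band matrices}, arXiv:2609.23389.

\bibitem{fm} Y.\ V.\ Fyodorov, A.\ D.\ Mirlin: \emph{Scaling properties of localization in random band matrices: a $\sigma$-model approach}, Phys.\ Rev.\ Lett.\ \textbf{67} (1991), 2405--2409.

\bibitem{gk} F.\ Germinet, F.\ Klopp: \emph{Spectral statistics for random Schr\"odinger operators in the localized regime}, arXiv:1011.1832.

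\bibitem{gr} P.\ Ghosal, G.\ Remy: \emph{Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices}, arXiv:2611.15085.

\bibitem{grinshpon} Y.\ Grinshpon: \emph{Limit theorems on the mesoscopic scale for the Anderson model}, arXiv:2204.13565.

\bibitem{hk} P.\ D.\ Hislop, M.\ Krishna: \emph{On the local eigenvalue statistics for random band matrices in the localization regime}, arXiv:2107.01450.

\bibitem{klopp} F.\ Klopp: \emph{Decorrelation estimates for the eigenlevels of the discrete Anderson model in the localized regime}, Commun.\ Math.\ Phys.\ \textbf{303} (2011), 233--260.

\bibitem{kp} R.\ Koteck\'y, D.\ Preiss: \emph{Cluster expansion for abstract polymer models}, Commun.\ Math.\ Phys.\ \textbf{103} (1986), 491--498.

\bibitem{minami} N.\ Minami: \emph{Local fluctuation of the spectrum of a multidimensional Anderson tight binding model}, Commun.\ Math.\ Phys.\ \textbf{177} (1996), 709--725.

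\bibitem{mpk} S.\ A.\ Molchanov, L.\ A.\ Pastur, A.\ M.\ Khorunzhi\u\i: \emph{Limiting eigenvalue distribution for band random matrices}, Theoret.\ and Math.\ Phys.\ \textbf{90} (1992), 108--118.

\bibitem{psss} R.\ Peled, J.\ Schenker, M.\ Shamis, S.\ Sodin: \emph{On the Wegner orbital model}, Int.\ Math.\ Res.\ Not.\ \textbf{2019}, no.\ 4, 1030--1058; arXiv:1608.02922.

\bibitem{schenker} J.\ Schenker: \emph{Eigenvector localization for random band matrices with power law band width}, Commun.\ Math.\ Phys.\ \textbf{290} (2009), 1065--1097.

\bibitem{yy} H.-T.\ Yau, J.\ Yin: \emph{Delocalization of one-dimensional random band matrices}, arXiv:2501.01718.

\bibitem{yin} J.\ Yin: \emph{The localization scale of the block Anderson model in one dimension at arbitrary coupling and volume}, arXiv:2611.09776.

\end{thebibliography}
\end{document}
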